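# Computability of Optimal Strategies in Stochastic Limit Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weighted limit game, the controller minimizes the largest weight accumulated between consecutive play prefixes accepted by a finite automaton. We ask what becomes of optimal strategies when some moves are random and the expectation of this weight is minimized. We show that the controller has a computable optimal strategy in every finite turn-based game with nonnegative integer weights and rational probabilities. This is best possible, even without an adversary: every decidable set is decided by all optimal strategies of some game, and no algorithm finds an optimal strategy from the game. With two automata instead of one, there is a finite game that has optimal strategies but no computable one.

## 1 Introduction

Reactive synthesis turns a specification into a controller by solving a game against the environment. For finite arenas and $\omega$-regular specifications, the Büchi–Landweber Theorem [3] guarantees that if a correct controller exists, then a finite-state one can be computed. Quantitative synthesis asks for the best controller, and one hopes that this guarantee survives.

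Murano, Rubin, and Zimmermann [10] showed that it does for *weighted limit games*. Here, edges carry nonnegative weights and a finite automaton accepts certain play prefixes, for example those in which no request is pending. Call the weight between two consecutive accepted prefixes a *gap*. The controller minimizes the largest gap, and an optimal finite-state strategy can be computed in polynomial time.

Their environment is an adversary. Suppose that some of its moves are random: say, a message is lost with probability $1/2$ and has to be resent. One such loop can make the worst case infinite, and the natural measure becomes the *expected* largest gap. We ask:

> Does the controller still have an optimal strategy that can be implemented, by a finite automaton or at least by a program?

The difficulty is particular to this measure. After an unlucky streak, all gaps below the new record are free. Hence, the best move depends on the current gap, on the record, and on arbitrarily unlikely future records. An optimal strategy has to make infinitely many exact comparisons between real numbers, which may be transcendental. We prove the following.

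1. The controller has a computable optimal strategy in every finite turn-based stochastic limit game with nonnegative integer weights and rational probabilities.
2. For every decidable set $S$, there is a game in which every optimal strategy decides $S$. Thus, neither finite memory nor any fixed computable time bound suffices.
3. No algorithm obtains an optimal strategy from the game. So, the proof of Item 1 is necessarily nonconstructive.
4. Item 1 fails for the largest gap of two specifications, as in an arbiter with two clients. There is a single finite game that has optimal strategies, none of which is computable.

Items 2 to 4 hold without an adversary, with fair coins, and with two-state automata.

Item 1 rests on a dimension argument, which shows that a finite amount of advice settles all of the infinitely many comparisons. Items 2 to 4 borrow two known ideas. Balaji et al. [1] simulate counter programs by value iteration, and Piribauer and Baier [12] store numbers as differences of optimal values. What limit games add is that a future record gives a present decision access to an arbitrarily long computation.

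## 2 Definitions

**Stochastic Arenas.** An arena is a finite directed graph $(V,E)$ without dead ends, with colored vertices and weights $w\colon E\to\mathbb N$. Its vertices are partitioned into the sets $V_0$ of Player 0, $V_1$ of Player 1, and $V_r$ of random vertices. Each random vertex carries a rational probability distribution whose support is its set of successors. A *coin* is a random vertex with at most two successors, which are equally likely.

A strategy for Player $i$ maps each play prefix ending in $V_i$ to a successor of its last vertex. It is *positional* if it depends only on that vertex, and *computable* if a Turing machine computes it. Strategies $\sigma,\tau$ for Players 0 and 1 induce a probability measure on the plays extending a prefix $h$. We write $\mathbb E_h^{\sigma,\tau}$ for its expectation.

**Limit Games.** A stochastic limit game consists of an arena and a deterministic finite automaton over the colors that rejects the empty word. By passing to their product, we assume that there is a set $F\subseteq V$ of *accepting* vertices such that a prefix is accepted if and only if it ends in $F$. Conversely, every such $F$ is described by a coloring and a two-state automaton.

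A *gap* of a play $\rho$ is the weight of an infix that starts at the first position or in $F$, and ends at the next visit to $F$. As in [10], $\mathrm{val}(\rho)$ is the supremum of the gaps if $\rho$ visits $F$ infinitely often, and $\infty$ otherwise. The value of a prefix $h$, and in particular of a vertex, is
$$\mathrm{val}(h)=\inf_\sigma\sup_\tau \mathbb E_h^{\sigma,\tau}[\mathrm{val}].$$
A strategy $\sigma$ for Player 0 is *optimal* if $\sup_\tau\mathbb E_v^{\sigma,\tau}[\mathrm{val}]=\mathrm{val}(v)$ for every vertex $v$.

A game with *two specifications* has two sets $F_1,F_2$, and the value of a play is the maximum of its two values. Unless stated otherwise, a game has one specification $F_1=F$.

**Configurations.** By subdividing edges, we assume that all weights are $0$ or $1$. In a game with $k\in\{1,2\}$ specifications, a *valuation* is a tuple $\nu=(x_1,\dots,x_k,m)$ of natural numbers with $x_i\le m$. Here, $x_i$ is the current gap of $F_i$ and $m$ is the *record*. We define:

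- $\nu+t$, by adding $t$ to every $x_i$ and raising $m$ to $\max_i x_i+t$ if necessary;
- $\nu[i]$, by resetting $x_i$ to $0$;
- the *slack* $\mathrm{sl}(\nu)=m-\max_i x_i$.

Note that $\mathrm{sl}(\nu+1)=\max\{\mathrm{sl}(\nu)-1,0\}$.

A *configuration* is a pair $(v,\nu)$ with $x_i=0$ whenever $v\in F_i$. An edge $(v,v')$ replaces $\nu$ by $\nu+w(v,v')$ and then resets each $x_i$ with $v'\in F_i$. The *payoff* of a path of configurations is the supremum of its records if every $F_i$ is visited infinitely often, and $\infty$ otherwise. Let $U(v,\nu)$ be the $\inf\sup$ of the expected payoff from $(v,\nu)$. If a prefix $h$ leads from the all-zero valuation to $(v,\nu)$, then $\mathrm{val}(h)=U(v,\nu)$.

**Semilinear Sets.** A subset of $\mathbb R^d$ is *semilinear* if it is a finite Boolean combination of half-spaces with rational coefficients. A map is semilinear if its graph is. By Fourier–Motzkin elimination, emptiness of such sets is decidable. For the same reason, they are effectively closed under topological closure and under images and preimages of semilinear maps.

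We use three facts about their dimension [7, Chapter 4]. The dimension of a finite union is the maximum of the dimensions. Semilinear maps do not increase dimension. Finally, $\dim(\overline P\setminus P)<\dim P$ for nonempty $P$, where $\overline P$ is the closure of $P$.

## 3 Stochastic Limit Games

Our main result concerns an arbitrary, but fixed, game.

**Theorem 1.** *Let $\mathcal G$ be a stochastic limit game with one specification.*

1. *Player 0 has a computable optimal strategy in $\mathcal G$.*
2. *The set of pairs $(h,h')$ of play prefixes of $\mathcal G$ with $\mathrm{val}(h)\le\mathrm{val}(h')$ is decidable.*

One cannot prove this by computing the values as rational or algebraic numbers.

**Example 1.** Consider the following Markov chain with unit weights and $F=\{v_0,v_3,v_5\}$.

| vertex | $v_0$ | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ |
|---|---|---|---|---|---|---|
| successors | $v_1,v_2$ | $v_1,v_0$ | $v_2,v_3$ | $v_4$ | $v_4,v_5$ | $v_5$ |
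| probabilities | $\frac12,\frac12$ | $\frac14,\frac34$ | $\frac12,\frac12$ | $1$ | $\frac12,\frac12$ | $1$ |

Let $q=1/2$ and $b\ge0$. A gap through $v_1$ exceeds $b+1$ with probability $q^{2b}$. A gap through $v_2$ or $v_4$ does so with probability $q^b$. Hence, starting in $v_0$,
$$\Pr(\mathrm{val}\le b+1)=(1-q^b)^2\sum_{j\ge0}2^{-j-1}(1-q^{2b})^j=1-\frac{2q^b}{1+q^{2b}}.$$
Jacobi's two-square identity states that $\vartheta=\sum_{j\in\mathbb Z}q^{j^2}$ satisfies $\vartheta^2=1+4\sum_{b\ge1}q^b/(1+q^{2b})$. Therefore, $\mathrm{val}(v_0)=(3+\vartheta^2)/2\approx3.766$. This number is transcendental, as $\vartheta$ is transcendental for every algebraic $q$ with $0<|q|<1$ [2, 8].

To state the converse of Theorem 1, we single out one decision of Player 0. A *query game* has no vertices of Player 1, only coins as random vertices, weights in $\{0,1\}$, and finite values. It contains a coin $s$ with successors $s$ and $d$, where $d\in V_0$ has exactly two successors $\ell$ and $r$. For $n\ge1$, let $h_n=s^nd$ and
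$$D(n)=\mathrm{val}(h_nr)-\mathrm{val}(h_n\ell).$$
We have $\mathrm{val}(s)=\sum_n2^{-n}\min\{\mathrm{val}(h_n\ell),\mathrm{val}(h_nr)\}$. So, after $h_n$, every optimal strategy moves to $\ell$ if $D(n)>0$ and to $r$ if $D(n)<0$.

**Theorem 2.**

1. *A set $S$ of positive integers is decidable if and only if there is a query game with $D(n)>0$ for all $n\in S$ and $D(n)<0$ for all $n\notin S$.*
2. *For every computable function $t$, there is a query game in which no optimal strategy is computable in time $t$, measured in the length of the prefix.*
3. *No algorithm, given a query game, returns a move that some optimal strategy makes after $h_1$.*

Subsection 3.1 splits a game into finite games, one for each record. Subsection 3.2 shows how to solve all of them exactly, which proves Theorem 1. Subsection 3.3 proves Theorem 2. The proofs of the lemmas are in the appendix.

### 3.1 Optimal Strategies for a Fixed Record

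Fix a game with one specification and let $X$ be its set of vertices of finite value.

**Lemma 1.** *The set $X$ induces an arena that neither Player 1 nor a random move can leave, and restricting to it does not change $U$. There is a $C\in\mathbb N$ with $m\le U(v,x,m)\le m+C$ for all $v\in X$. For $v\notin X$, we have $U(v,x,m)=\infty$.*

Every strategy is optimal from outside of $X$, so we assume $X=V$. The algorithms below may have $X$ and $C$ built in.

*Level $m$* is the finite set of configurations with record $m$. Let $e_m(v)=(v,0,m)$ if $v\in F$, and $e_m(v)=(v,m,m)$ otherwise. A play can leave level $m$ only by moving to some $e_{m+1}(v)$. Thus, all that matters about the higher levels is contained in $z_{m+1}$, where $z_m\in\mathbb R^V$ is defined by
$$z_m(v)=U(e_m(v)).$$

For $z\in\mathbb R^V$, the *level game* $L_m(z)$ is played on level $m$. It stops with payoff $z(v)$ when $e_{m+1}(v)$ is reached. A play that never stops has payoff $m$ if it visits $F$ infinitely often, and $\infty$ otherwise.

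Let $A_{\pi,\theta}(\kappa,z)$ be the expected payoff in $L_m(z)$ from configuration $\kappa$ under positional strategies $\pi$ and $\theta$ of Players 0 and 1. As a function of $z$, it is either constantly $\infty$, or affine with nonnegative rational coefficients. It can be computed by analyzing a finite Markov chain.

**Lemma 2.**

1. *Every $\kappa$ on level $m$ satisfies $U(\kappa)=\min_\pi\max_\theta A_{\pi,\theta}(\kappa,z_{m+1})$, and a single $\pi$ attains the minimum for all these $\kappa$. We call such a $\pi$ good for level $m$.*
2. *If $\pi_m$ is good for level $m$ for every $m$, then following $\pi_m$ whenever the record is $m$ is an optimal strategy.*

Define $\Phi_m(z)(v)=\min_\pi\max_\theta A_{\pi,\theta}(e_m(v),z)$. This is finite for $z=z_{m+1}$, and hence for all $z$. So, $\Phi_m\colon\mathbb R^V\to\mathbb R^V$ is a semilinear map that can be computed from $m$, and
$$z_m=\Phi_m(z_{m+1}).$$
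Write $\Phi_{m,N}=\Phi_m\circ\dots\circ\Phi_{N-1}$ for $m\le N$. The recurrence has no base case, but it can be cut off.

**Lemma 3.** *For $N>m$, every entry of $z_m-\Phi_{m,N}(N,\dots,N)$ lies in $[0,\,C(m+C)/N]$.*

### 3.2 Computing Optimal Strategies

By Lemma 3, the sequence $(z_m)_m$ is *uniformly computable*: an algorithm approximates $z_m$, given $m$, to any given precision. This alone does not identify a good strategy. If two moves are tied, no approximation reveals it, and there may be ties on infinitely many levels. The next lemma overcomes this obstacle.

**Lemma 4.** *Let $z_0,z_1,\ldots\in\mathbb R^d$ be uniformly computable, and let $\Phi_0,\Phi_1,\dots$ be a computable sequence of semilinear maps $\mathbb R^d\to\mathbb R^d$ with $z_m=\Phi_m(z_{m+1})$. Then there is an algorithm that, given $m$ and a semilinear set $S$, decides whether $z_m\in S$.*

The idea is to fix a computable sequence of semilinear sets $Z_m\ni z_m$ of the least possible dimension. If a query could not be answered by approximating some later $z_N$ within $Z_N$, then all later $z_N$ would lie on boundaries. These boundaries would form such a sequence of smaller dimension.

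*Proof of Theorem 1.* Given $m$ and $\pi$, we can compute the semilinear set of those $z$ for which $\pi$ minimizes $\max_\theta A_{\pi,\theta}(\kappa,z)$ for all $\kappa$ on level $m$. By Lemma 4, we can decide whether it contains $z_{m+1}$, that is, whether $\pi$ is good. Let $\pi_m$ be the first good strategy for level $m$. By Lemma 2, this yields a computable optimal strategy.

For the second item, infinite values are recognized by Lemma 1. For finite ones, let $N$ exceed the records of both prefixes. By Lemma 2, $\mathrm{val}(h)$ and $\mathrm{val}(h')$ are obtained by applying semilinear maps to $z_N$, and these maps can be computed from $h$ and $h'$. So, Lemma 4 applies again. ∎

### 3.3 Encoding Decidable Sets in Optimal Strategies

We first develop a small programming language for limit games. It works for $k\in\{1,2\}$ specifications, so that we can reuse it in Section 4.

A *gadget* is a game without vertices of Player 1, with only coins as random vertices, and with weights in $\{0,1\}$. It has a sink $\bot$ that lies in every $F_i$, has only a self-loop of weight $0$, and is reached almost surely from every vertex under every strategy.

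A *pair* $a=(a^+,a^-)$ consists of two vertices that lie in no $F_i$. It stores the function
$$\Delta a(\nu)=U(a^+,\nu)-U(a^-,\nu).$$
A function $f$ from valuations to $\mathbb R^d$ is *realizable* if there are an $e\in\mathbb N$ and pairs $a_1,\dots,a_d$ in some gadget with $\Delta a_i=2^{-e}f_i$.

*Terms* are built from variables by addition, negation, halving, and absolute value. In particular, $0$, $\min$, and $\max$ are expressible. Every term $\Psi$ satisfies $\Psi(\lambda y)=\lambda\Psi(y)$ for $\lambda\ge0$.

**Lemma 5.** *The following functions are realizable, and their gadgets can be constructed effectively.*

1. *(Impulse) The function $\iota$ that is $1$ if $\mathrm{sl}(\nu)=1$, and $0$ otherwise.*
2. *(Terms) $\Psi(f_1,\dots,f_d)$, for realizable $f_1,\dots,f_d$ and a tuple $\Psi$ of terms.*
3. *(Reset) $\nu\mapsto f(\nu[i])$, for realizable $f$.*
4. *(Look-ahead) $\nu\mapsto\sum_{t\ge1}2^{-t}f(\nu+t)$, for realizable $f$.*
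5. *(Iteration) For realizable $f$ with values in $[0,1]^d$, a $d$-tuple $\Psi$ of terms in $d$ variables, and a suitable $\gamma>0$, the function*
$$\nu\mapsto\begin{cases}\gamma^j\,\Psi^j\big(f(\nu+(j-1))\big)&\text{if } j=\mathrm{sl}(\nu)\ge1,\\ 0&\text{if }\mathrm{sl}(\nu)=0.\end{cases}$$
*This function has values in $[-1,1]^d$.*

Let $\nu_n=(n,n)$ if $k=1$, and $\nu_n=(n,0,n)$ if $k=2$.

**Lemma 6.** *From a gadget realizing a real-valued $f$, one can construct a query game with $k$ specifications that has an optimal strategy and in which $D(n)$ has the same sign as $f(\nu_n)$ for all $n\ge1$.*

Iteration allows us to run a deterministic counter machine. Such a machine starts with all counters at zero and runs forever. In each step, it reads its state and which counters are zero, changes its state, and changes each counter by at most one, keeping it nonnegative. These machines simulate Turing machines [9].

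Encode the machine after $t$ steps by a vector $\mathbf y_t$ consisting of one indicator for each state and the counter values. Let $u$ be the sum of the state indicators, so $u=1$. Then $\min(u,c)$ indicates that counter $c$ is positive, and $u-\min(u,c)$ that it is zero. A conjunction of indicators is their minimum. Hence, $\mathbf y_{t+1}=\Psi(\mathbf y_t)$ for a tuple $\Psi$ of terms. Iterating $\Psi$ on $\iota\cdot\mathbf y_0$ realizes a function $\mathrm{run}$ with entries in $[0,1]$ such that
$$\mathrm{run}(\nu)=\gamma^j\mathbf y_j\quad\text{whenever } j=\mathrm{sl}(\nu)\ge1.\tag{1}$$

With record $n$, this gives only $n$ steps of the machine, whereas deciding $n\in S$ may take much longer. Look-ahead reaches all later steps, but only through their weighted average. We therefore let the machine write its results into the digits of a real number. We average only numbers that agree on their first $n$ digits, and extract the $n$-th digit afterwards.

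**Lemma 7.** *Let $k=1$ and let $S$ be a decidable set of positive integers. There is a realizable $f$ with $f(\nu_n)>0$ for $n\in S$ and $f(\nu_n)<0$ for $n\notin S$.*

*Proof of Theorem 2.* Item 1 follows from Lemmas 6 and 7 in one direction, and from Theorem 1 in the other. For Item 2, diagonalization yields a decidable $S$ that no Turing machine decides from the input $s^nd$ within $t(n+1)$ steps for all $n$. Apply Item 1 to $S$.

For Item 3, let $M$ be a Turing machine. Build a counter machine that enters and stays in a state $q_i$ if $M$ halts with output $i\in\{0,1\}$, and that never visits $q_0$ or $q_1$ otherwise. Apply the term $q_0-q_1$ to $\mathrm{run}$, then Reset, then Look-ahead. At $\nu_1$, the result is
$$\sum_{t\ge1}2^{-t}\gamma^{t+1}\big(\mathbf y_{t+1}(q_0)-\mathbf y_{t+1}(q_1)\big).$$
By Lemma 6, we effectively obtain a query game with $D(1)>0$ if $M$ outputs $0$, and $D(1)<0$ if $M$ outputs $1$. An algorithm as in Item 3 would separate these two sets of machines by a decidable set, which is impossible [14]. ∎

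**Remark 1.** Theorem 2 does not depend on edges of weight $0$. In the games constructed for it, the edges of weight $0$ that do not enter $F$ form an acyclic graph. Let $\varphi(v)$ be the length of the longest path in this graph ending in $v$, and let $L>\max\varphi$. Then $\varphi$ vanishes on $F$ and on $s$. Give each edge $(v,v')$ the positive weight
$$L\,w(v,v')+\varphi(v')-\varphi(v),$$
plus $L$ if $v'\in F$. This turns every gap $g$ of a play from $s$ into $L(g+1)$, and so preserves the signs of $D$. Subdividing edges then yields unit weights.

## 4 Limit Games with Two Specifications

Lemma 4 needs vectors of one fixed dimension. With two specifications, one gap can have any size at the moment when the other one breaks the record. The number of ways to enter a level is then unbounded, and Theorem 1 fails.

**Theorem 3.** *Let $A$ and $B$ be disjoint recursively enumerable sets of positive integers. There is a query game with two specifications that has an optimal strategy and satisfies $D(n)>0$ for $n\in A$, $D(n)<0$ for $n\in B$, and $D(n)=0$ otherwise.*

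*Consequently, some query game with two specifications has optimal strategies, but no computable one.*

The construction keeps $n$ in the difference of the two current gaps while the record grows.

*Proof.* Take a counter machine with a counter $c$ and states $q_A,q_B$ such that $n\in A$ if and only if, after some number $t\ge2$ of steps, the machine is in $q_A$ with $c=n$, and likewise for $B$.

Let $f_1(\nu)=\mathrm{run}(\nu[2])$. Let $f_2$ be obtained by iterating, on $f_1$, the map that replaces $c$ by $c-u$ and keeps all other entries. Let $\beta>0$ be the factor of this iteration.

For $n,t\ge1$, the valuation $\nu=(0,t,n+t)$ has slack $n$. Moreover, $(\nu+(n-1))[2]=(n-1,0,n+t)$ has slack $t+1$. So, $f_2(\nu)$ is $\beta^n\gamma^{t+1}$ times the vector $\mathbf y_{t+1}$ with $c$ decreased by $n$.

Let $f_3$ be obtained from $f_2$ by the term $\min(q_A,p)-\min(q_B,p)$, where $p=\max(0,u-|c|)$. Then
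$$f_3(0,t,n+t)=\beta^n\gamma^{t+1}\,\varepsilon(n,t+1).$$
Here, $\varepsilon(n,t+1)$ is $1$ if the machine is in $q_A$ with $c=n$ after $t+1$ steps, $-1$ if it is in $q_B$ with $c=n$, and $0$ otherwise.

Finally, $(\nu_n+t)[1]=(0,t,n+t)$. Hence, Reset and Look-ahead realize a function $f$ with
$$f(\nu_n)=\sum_{t\ge1}2^{-t}\beta^n\gamma^{t+1}\varepsilon(n,t+1).$$
As $A$ and $B$ are disjoint, this sum has the required sign, and Lemma 6 yields the game.

For an optimal $\sigma$, the set $\{n\mid\sigma(h_n)=\ell\}$ contains $A$ and is disjoint from $B$. There are disjoint recursively enumerable sets that no decidable set separates [14], which proves the last claim. ∎

## 5 Related Work

Weighted limit games without random vertices are due to Murano, Rubin, and Zimmermann [10]. Chatterjee, Henzinger, and Horn [4] study stochastic games with finitary objectives. They optimize the probability that waiting times are eventually bounded, rather than the size of the bound. Chatterjee, Henzinger, and Otop [5] study expected values of nested weighted automata, which can express suprema of sums. They work over Markov chains, so there are no strategies.

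Closest to our negative results are two lines of work on Markov decision processes. Piribauer and Baier show that partial expectations with integer weights can be irrational and can require infinite memory [11]. They also prove that many threshold problems are at least as hard as the Positivity problem for linear recurrences [12]. We take from [12] the use of differences of optimal values, and the initial loop followed by a binary choice.

Balaji et al. [1] prove that finite-horizon optimization is EXPTIME-complete, by simulating counter programs with $\max$, $+$, and $-$ and removing subtraction by an offset. Items 2 and 5 of Lemma 5 adapt this simulation. The digit encoding in Lemma 7 is in the style of Siegelmann and Sontag [15]. Neither [1] nor [12] determines which functions can occur as optimal strategies of a fixed process.

Rabin [13] gave a game with decidable rules and no computable winning strategy. In Theorem 3, the rules consist only of a finite graph, fair coins, and two-state automata. The use of discrete advice to compute with real numbers is a known theme; see Ziegler [16]. We are not aware of an earlier version of Lemma 4, in which one finite piece of advice serves infinitely many exact comparisons.

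## 6 Conclusion

We have determined how complex optimal play becomes when limit games contain random moves. With one specification, a computable optimal strategy always exists, every decidable set can occur, and the strategy cannot be found algorithmically. With two specifications, a computable optimal strategy need not exist.

Lemma 4 is not tied to limit games. Consider a Markov decision process with fixed finite sets of states and actions and a rational discount factor below one. Let its rational probabilities and bounded rational rewards vary computably with time. Its value vectors and Bellman operators satisfy the assumptions of the lemma, so it has a computable optimal policy.

We have not treated optimal strategies for Player 1, nor negative weights. With negative weights, the current gap is unbounded from below. The levels are then infinite, and our argument does not apply.

## References

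[1] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. ICALP 2019. arXiv:1807.04920.

[2] D. Bertrand. Theta functions and transcendence. *Ramanujan J.* 1, 1997.

[3] J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. AMS* 138, 1969.

[4] K. Chatterjee, T. A. Henzinger, F. Horn. Stochastic games with finitary objectives. MFCS 2009.

[5] K. Chatterjee, T. A. Henzinger, J. Otop. Quantitative automata under probabilistic semantics. LICS 2016.

[6] K. Chatterjee, M. Jurdziński, T. A. Henzinger. Quantitative stochastic parity games. SODA 2004.

[7] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[8] D. Duverney, Ke. Nishioka, Ku. Nishioka, I. Shiokawa. Transcendence of Jacobi's theta series. *Proc. Japan Acad. Ser. A* 72, 1996.

[9] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

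[10] A. Murano, S. Rubin, M. Zimmermann. Optimal strategies in weighted limit games. GandALF 2020. Full version: arXiv:2008.11562.

[11] J. Piribauer, C. Baier. Partial and conditional expectations in Markov decision processes with integer weights. FoSSaCS 2019.

[12] J. Piribauer, C. Baier. Positivity-hardness results on Markov decision processes. *TheoretiCS* 3, 2024. arXiv:2302.13675.

[13] M. O. Rabin. Effective computability of winning strategies. In *Contributions to the Theory of Games III*, 1957.

[14] H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.

[15] H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50, 1995.

[16] M. Ziegler. Real computation with least discrete advice. *Ann. Pure Appl. Logic* 163, 2012.

## A Appendix

### A.1 Proofs Omitted in Subsection 3.1

#### A.1.1 Proof of Lemma 1

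A path from $(v,x,m)$ with underlying play $\rho$ has a payoff between $\max\{m,\mathrm{val}(\rho)\}$ and $m+\mathrm{val}(\rho)$. This gives the claims on the size of $U$, for any integer $C\ge\max_{v\in X}\mathrm{val}(v)$.

Now, let $\sigma$ guarantee a finite expected payoff from some configuration, and let $h$ be a prefix from there that is consistent with $\sigma$. Player 1 can follow $h$, and then $h$ occurs with positive probability. The payoff is at least the value of the play from the last vertex of $h$ onwards. Hence, the continuation of $\sigma$ after $h$ guarantees a finite expected value, and $h$ ends in $X$.

Thus, each vertex in $X\cap V_0$ has a successor in $X$, and the other vertices of $X$ have all their successors in $X$. Also, a strategy that guarantees a finite expected payoff never leaves $X$. So, the restriction does not change $U$. ∎

#### A.1.2 Proof of Lemma 2

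We use the following result [6]. In a finite turn-based stochastic game with a Büchi objective, there is a pair of positional strategies that is a saddle point for the probability of the objective from every vertex.

*Item 1.* Let $z=z_{m+1}$, whose entries exceed $m$. Replace the payoff $\infty$ in $L_m(z)$ by an integer $R>\max_v z(v)$. Replace each terminal $e_{m+1}(v)$ by a random vertex that enters an accepting sink with probability $(R-z(v))/(R-m)$, and a nonaccepting sink otherwise. The expected payoff then equals $R-(R-m)p$, where $p$ is the probability of visiting accepting vertices infinitely often. So, there is a positional saddle point for every such $R$.

There are finitely many positional pairs, so one pair $(\pi^*,\theta^*)$ is a saddle point for infinitely many $R$. By monotone convergence, it is a saddle point of $L_m(z)$ from every $\kappa$. In particular,
$$A_{\pi^*,\theta^*}(\kappa,z)=\max_\theta A_{\pi^*,\theta}(\kappa,z)=\min_\pi\max_\theta A_{\pi,\theta}(\kappa,z).$$

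It remains to show that this number is $U(\kappa)$. Let $\epsilon>0$. Player 0 can follow $\pi^*$ until the play leaves level $m$, and then switch to an $\epsilon$-optimal strategy. Hence, $U(\kappa)\le A_{\pi^*,\theta^*}(\kappa,z)+\epsilon$.

Conversely, let $\sigma$ be any strategy of Player 0. Player 1 follows $\theta^*$ until some $e_{m+1}(v)$ is reached. There, he answers the continuation of $\sigma$ by a strategy with expected payoff at least $z(v)-\epsilon$. Hence, $U(\kappa)\ge A_{\pi^*,\theta^*}(\kappa,z)-\epsilon$.

*Item 2.* Apply the saddle point argument to the level game in which the moves of Player 0 are fixed by $\pi_m$. It shows that Player 1 has a positional best response. Thus, $\pi_m$ guarantees expected payoff at most $U(\kappa)$ in $L_m(z_{m+1})$ against all strategies.

Let $\sigma$ be the combined strategy, let $\tau$ be arbitrary, and start in $(v,0,0)=e_0(v)$. Define $g_N=z_N(v')$ if the play enters level $N$ at $e_N(v')$. If it never enters level $N$, let $g_N$ be its payoff. Then $g_0=\mathrm{val}(v)$.

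Conditioned on a prefix that has just entered level $N$, the variable $g_{N+1}$ is the payoff of $L_N(z_{N+1})$. On plays that never enter level $N$, it equals $g_N$. Therefore, $\mathbb E[g_{N+1}]\le\mathbb E[g_N]$. Since $g_N\ge\min\{N,\mathrm{val}(\rho)\}$, monotone convergence gives $\mathbb E_v^{\sigma,\tau}[\mathrm{val}]\le\mathrm{val}(v)$. ∎

#### A.1.3 Proof of Lemma 3

Each entry of $\Phi_m$ is a minimum of maxima of affine functions with nonnegative coefficients. So, $\Phi_m$ is monotone and satisfies $\Phi_m(\lambda z)\le\lambda\Phi_m(z)$ for $\lambda\ge1$. Both properties carry over to $\Phi_{m,N}$.

Let $\lambda=1+C/N$ and $y=\Phi_{m,N}(N,\dots,N)$. By Lemma 1, the entries of $z_N$ lie between $N$ and $\lambda N$. Applying $\Phi_{m,N}$ gives $y\le z_m\le\lambda y$. The claim follows, as the entries of $y\le z_m$ are at most $m+C$. ∎

### A.2 Proofs Omitted in Subsection 3.2

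#### A.2.1 Proof of Lemma 4

Call a computable sequence $(Z_N)_{N\ge0}$ of semilinear sets an *enclosure* if $z_N\in Z_N$ for all $N$. Its dimension is $\max_N\dim Z_N$. The constant sequence $\mathbb R^d$ is an enclosure. Hence, there is an enclosure $(Z_N)_N$ of least dimension $\delta$. We build a program for it into the algorithm.

Given $m$ and $S$, define for every $N\ge m$
$$P_N=Z_N\cap\Phi_{m,N}^{-1}(S)\qquad\text{and}\qquad Q_N=Z_N\setminus P_N.$$
Since $z_N\in Z_N$ and $\Phi_{m,N}(z_N)=z_m$, we have $z_N\in P_N$ if $z_m\in S$, and $z_N\in Q_N$ otherwise.

The algorithm runs through all $N\ge m$ and all precisions in a dovetailed order. For each choice, it computes a rational box of that size containing $z_N$. If the box is disjoint from $Q_N$, it answers yes. If the box is disjoint from $P_N$, it answers no. Every answer is correct.

Suppose that the algorithm does not terminate on $(m,S)$. Then, for every $N\ge m$, the point $z_N$ belongs to
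$$Z'_N=\overline{P_N}\cap\overline{Q_N}.$$
As $P_N$ and $Q_N$ are disjoint,
$$Z_N'\subseteq(\overline{P_N}\setminus P_N)\cup(\overline{Q_N}\setminus Q_N).$$
Both $P_N$ and $Q_N$ are nonempty subsets of $Z_N$, so $\dim Z'_N<\delta$.

For $N<m$, let $Z'_N=\Phi_{N,m}(Z'_m)$. This set contains $z_N$ and also has dimension less than $\delta$. For the fixed pair $(m,S)$, the sequence $(Z_N')_N$ is computable. So, it is an enclosure of dimension less than $\delta$, a contradiction. ∎

### A.3 Proofs Omitted in Subsection 3.3

A gadget is finite and reaches $\bot$ almost surely under all strategies. Hence, the expected time to reach $\bot$ is bounded by a constant $C$ that is independent of the strategy. So, $m\le U(v,\nu)\le m+C$, and every $\Delta a$ is bounded.

We have $U(\bot,\nu)=m$. At a coin, $U$ is the average over the successor configurations, and at a vertex of Player 0 it is their minimum.

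#### A.3.1 Proof of Lemma 5

Unless stated otherwise, new vertices are nonaccepting and new edges have weight $0$. We never add edges leaving old vertices, so their values do not change. Gadgets are combined by identifying their sinks. Every new cycle will contain a coin that leaves the new vertices for good with probability $1/2$. Thus, each construction yields a gadget.

*Impulse.* Let $a^-$ have a single edge, of weight $1$, to $\bot$. Let $a^+$ be a coin with an edge of weight $0$ to $\bot$ and an edge of weight $1$ to $a^-$. For $j=\mathrm{sl}(\nu)$, we get
$$\Delta a(\nu)=\tfrac12\max\{2-j,0\}-\max\{1-j,0\}=\tfrac12\iota(\nu).$$

*Terms.* Let $\mathrm{coin}(v,v')$ and $\mathrm{choice}(v,v')$ denote a new coin and a new vertex of Player 0 with successors $v$ and $v'$. From pairs $a$ and $b$, we obtain the following pairs.

| pair | stored function |
|---|---|
| $(a^-,a^+)$ | $-\Delta a$ |
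| $(\mathrm{coin}(a^+,\bot),\ \mathrm{coin}(a^-,\bot))$ | $\Delta a/2$ |
| $(\mathrm{coin}(a^+,b^+),\ \mathrm{coin}(a^-,b^-))$ | $(\Delta a+\Delta b)/2$ |
| $(\mathrm{coin}(a^+,a^-),\ \mathrm{choice}(a^+,a^-))$ | $\lvert\Delta a\rvert/2$ |

We proceed by induction over terms, using the second row to equalize scales. For every tuple $\Psi$ and every sufficiently large $e$, this gives an acyclic *circuit* whose output pairs store $2^{-e}\Psi(\Delta a_1,\dots,\Delta a_d)$, where the $a_i$ are its input pairs. Only the equations for $U$ at the vertices of the circuit are used. So, this identity also holds if the circuit is placed inside a loop. Item 2 follows by equalizing the scales of the inputs and using homogeneity.

*Reset.* Let $b^\pm$ lead to $a^\pm$ through a new vertex that lies in $F_i$ only. Then $\Delta b(\nu)=\Delta a(\nu[i])$.

*Look-ahead.* Let $b^\pm$ be a coin with edges of weight $1$ to itself and to $a^\pm$. Then $\Delta b(\nu)=\frac12\Delta a(\nu+1)+\frac12\Delta b(\nu+1)$. As $\Delta b$ is bounded, unfolding this equation gives the series.

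*Iteration.* Since $f$ has values in $[0,1]^d$, the function $\iota\cdot f$ is the entrywise minimum of $\iota$ and $f$. So, there is a tuple $a$ of pairs with $\Delta a=2^{-e}\iota\cdot f$.

Create a tuple $b$ of $d$ new pairs, and a circuit with inputs $a,b$ whose outputs $p$ satisfy
$$\Delta p=\gamma\,\Psi(2\Delta b+\Delta a).$$
Here, $\gamma$ is a power of $1/2$ so small that $\|\gamma\Psi(y)\|_\infty\le\frac12\|y\|_\infty$ for all $y$. Such a $\gamma$ can be computed from the terms.

Now close the loop: make $b_i^\pm$ a coin with an edge of weight $0$ to $\bot$ and an edge of weight $1$ to $p_i^\pm$. Then $2\Delta b(\nu)=\Delta p(\nu+1)$, and therefore
$$\Delta p(\nu)=\gamma\,\Psi\big(\Delta p(\nu+1)+2^{-e}\iota(\nu)f(\nu)\big).$$

If $\nu$ has slack $0$, then so has $\nu+1$, and $\|\Delta p(\nu)\|_\infty\le\frac12\|\Delta p(\nu+1)\|_\infty$. As $\Delta p$ is bounded, it vanishes at slack $0$. At slack $1$, we obtain $\Delta p(\nu)=2^{-e}\gamma\Psi(f(\nu))$. At slack greater than $1$, we obtain $\Delta p(\nu)=\gamma\Psi(\Delta p(\nu+1))$. Induction over the slack gives the claimed formula. The bound on the values follows from the choice of $\gamma$. ∎

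#### A.3.2 Proof of Lemma 6

Let $\Delta a=2^{-e}f$. Add a coin $s$ with edges of weight $1$ to itself and to a new vertex $d\in V_0$. Add edges of weight $0$ from $d$ to new nonaccepting vertices $\ell$ and $r$, from $\ell$ to $a^-$, and from $r$ to $a^+$. The vertices $s$ and $d$ are not in $F_1$. If $k=2$, they are in $F_2$. Then $h_n$ leads to the valuation $\nu_n$, so $D(n)=2^{-e}f(\nu_n)$.

The resulting game is again a gadget, so its values are finite. Let Player 0 always move to a successor configuration that minimizes $U$, and let $T$ be the time at which $\bot$ is reached. Along a play from the all-zero valuation, $U$ is a martingale. It is bounded by the integrable variable $T+C$, and it equals the value of the play from time $T$ on. By dominated convergence, this strategy is optimal. ∎

#### A.3.3 Proof of Lemma 7

Let $s_i=1$ if $i\in S$, and $s_i=0$ otherwise. Take a counter machine that outputs $s_1,s_2,\dots$ in this order, at most one bit per step. Let $N(T)$ be the number of bits output in the first $T$ steps.

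*Phases.* We divide the steps into phases $1,2,\dots$ with the help of two additional counters $c_0,c_1$. Each step of phase $i$ increments $c_{i\bmod2}$. It also decrements the other counter if that counter is positive and a bit is output. The phase ends with the first step at whose beginning the other counter is zero.

Every phase is finite, as infinitely many bits are output. At the start of phase $i+1$, its own counter is zero and the other one holds the length of phase $i$. So, phase $i+1$ outputs at least as many bits as phase $i$ has steps. If $T_i$ is the last step of phase $i$, then summing over the phases gives
$$N(T_{i+1})\ge T_i.\tag{2}$$

We let the state after step $T$ record the parity of the phase of that step, and whether the step ended the phase. So, for $j\in\{0,1\}$, there are terms $\mathrm{ph}_j$ and $\mathrm{end}_j$ indicating that step $T$ belongs to, respectively ends, a phase of parity $j$.

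*Writing digits.* Extend $\mathbf y_T$ by two entries
$$\omega_T=4^{-N(T)}\qquad\text{and}\qquad\xi_T=\sum_{i\le N(T)}2s_i4^{-i}.$$
Let the terms $o$ and $o_1$ indicate that the next step outputs a bit, respectively the bit $1$. The new entries start at $1$ and $0$, and are updated by the terms
$$\omega-\tfrac34\min(\omega,o)\qquad\text{and}\qquad\xi+\tfrac12\min(\omega,o_1).$$
Hence, (1) holds for the extended vectors, again with entries in $[0,1]$.

*Averaging.* For $j\in\{0,1\}$, apply the terms $(\mathrm{end}_j,\min(\mathrm{end}_j,\xi),0)$ to $\mathrm{run}$, then Reset, then Look-ahead. The resulting function $f_j$ has values in $[0,1]^3$. For $n\ge1$ and $t\ge1$, adding $t$ to the valuation $(n-1,n)$ and resetting yields $(0,n-1+t)$. Therefore,
$$f_j(n-1,n)=\sum_{\substack{i\equiv j\ (\mathrm{mod}\ 2)\\ T_i\ge n}}2^{-(T_i-n+1)}\gamma^{T_i}\,(1,\xi_{T_i},0)=\lambda\,(1,\bar\xi,0).$$
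Here, $\lambda>0$, and $\bar\xi$ is a convex combination of the $\xi_{T_i}$ in the sum.

Say that $j$ is *safe* for $n$ if step $n$ belongs to a phase $i_0$ whose parity differs from $j$. In this case, all indices in the sum satisfy $i\ge i_0+1$. By (2), they satisfy $N(T_i)\ge T_{i_0}\ge n$. So, all $\xi_{T_i}$ in the sum, and hence also $\bar\xi$, lie in the closed interval
$$I_n=\sum_{i\le n}2s_i4^{-i}+4^{-n}\,[0,\tfrac23].$$

*Reading digits.* Consider the tuple of terms
$$\Psi(u,\xi,b)=(u,\ 4\xi-2b',\ b'),\qquad\text{where } b'=\min(u,\max(0,4\xi-u)).$$
If $\xi=s/2+\xi'/4$ with $s\in\{0,1\}$ and $\xi'\in[0,\frac23]$, then $\Psi(1,\xi,b)=(1,\xi',s)$. By induction, for every $\xi\in I_n$, the vector $\Psi^n(1,\xi,0)$ has first entry $1$ and last entry $s_n$.

Iterate $\Psi$ on $f_j$, with factor $\beta>0$, and apply the term $2b-u$. Call the result $g_j$. The valuation $(0,n)$ has slack $n$, and $(0,n)+(n-1)=(n-1,n)$. Hence, if $j$ is safe for $n$,
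$$g_j(0,n)=\beta^n\lambda\,(2s_n-1).$$

*Selecting the safe parity.* Let $P_j$ be obtained by applying $\mathrm{ph}_{1-j}$ to $\mathrm{run}$. Then $P_j(0,n)=\gamma^n$ if $j$ is safe for $n$, and $P_j(0,n)=0$ otherwise. Consider the realizable function
$$g=\sum_{j\in\{0,1\}}\max\big(-P_j,\min(P_j,g_j)\big).$$
Exactly one $j$ is safe for $n$. At $(0,n)$, its summand has the sign of $2s_n-1$, and the other summand is zero. As $\nu_n[1]=(0,n)$, the function $f(\nu)=g(\nu[1])$ has the required signs. ∎
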